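# CONSISTENT BAYESIAN VARIABLE SELECTION WITHOUT MODEL SEARCH IN FULL-RANK NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Posterior model probabilities in regression involve a sum over $2^k$ models, and with correlated regressors they are usually estimated by stochastic search. We show that a suitable prior makes the search unnecessary. For normal regression with known variance, any design of full column rank and any $0<\varepsilon\le 1/10$, we construct a proper prior, depending on the design and on $\varepsilon$, with the following property. For every response vector, the posterior on the models is within $\varepsilon$ in total variation of a law under which the regressors enter independently, with probabilities obtained from one strongly convex optimization.

The procedure is consistent. Suppose that $k\to\infty$, and that $X^\top X/n$ and the inverses of its principal submatrices have bounded absolute row sums. Then nonzero coefficients of order $\sqrt{(\log k)/n}\,\log\log k$ suffice, which is optimal up to the factor $\log\log k$. The main tool shows that any strongly convex criterion obeying suitable analyticity and row-sum bounds is, up to a uniformly small error, a log-Laplace transform. The constants are large, and the results are theoretical.

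**1. Introduction.** A Bayesian variable selection procedure is consistent if the posterior probability of the true model tends to one. For a fixed number $k$ of regressors, Casella, Girón, Martínez and Moreno (2009) established this in the whole class of normal linear models, for intrinsic priors and many others. Much is now also known when $k$ grows with $n$ [Johnson and Rossell (2012), Moreno, Girón and Casella (2015) and Castillo, Schmidt-Hieber and van der Vaart (2015)].

These theorems concern a distribution on $2^k$ models that can seldom be computed. Casella et al. (2009) end by recommending a stochastic search, and the related problem of finding a sparsest fit is NP-hard [Natarajan (1995)]. The frequentist guarantee therefore applies to the exact posterior, and need not apply to the probabilities that are reported.

Closed forms are available for orthogonal and block-diagonal designs [Clyde, DeSimone and Parmigiani (1996) and Papaspiliopoulos and Rossell (2017)]. For other designs, Yang, Wainwright and Jordan (2016) prove that a Metropolis–Hastings search mixes rapidly, with high probability over the data, if each coefficient is large or negligible. Kumar, Sarkar, Tian and Zhu (2025) give samplers that allow $k>n$, for nearly isometric random designs and coefficients drawn from the prior [see also Kumar et al. (2026)]. Montanari and Wu (2024) give a condition for efficient sampling that does not involve the response, and verify it for a fixed prior and random designs with $n/k$ large. Product approximations have also been studied [Ray and Szabó (2022) and Mukherjee and Sen (2022)], but those results do not bound their total variation distance from the posterior for every data set.

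In all this work the prior comes first. Casella et al. (2009), for instance, start from the intrinsic prior and approximate its Bayes factors by the Schwarz criterion. We proceed in the opposite direction. We write down a criterion whose sum over all models nearly factorizes, and then prove that it comes from a proper prior, up to a relative error $\varepsilon$ that is uniform in the data.

For known variance and any full-rank design, this gives explicit posterior probabilities for every response, whether the signals are strong, weak or absent. The signal size needed for consistency is of order $K^C\sqrt{\log(k/\varepsilon)}\log\log(k/\varepsilon)$ in normalized units, where $K$ is a row-sum condition number of the design and $C$ is an absolute constant. This is nearly optimal when $K$ is bounded, as it is for well-conditioned banded and lattice designs. We know of no earlier prior that combines consistency with such a factorization for correlated designs.

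Section 2 defines the procedure, and Section 3 shows how to find a prior with a prescribed marginal likelihood. In Section 4 we construct the prior, prove the factorization and consistency, and treat an unknown variance. Section 5 discusses the scope of the results. A lemma on complex integrals is proved in the Appendix.

**2. A variable selection procedure with explicit probabilities.** Let

$$y=X\alpha+\sigma e,\qquad e\sim \mathrm N_n(0,I),$$

where $X$ is $n\times k$ of rank $k$. We take $\sigma$ as known until Section 4.4. A model is a set $\gamma\subset\{1,\dots,k\}$ of regressors.

For a vector, $|v|$ is the maximum norm, and $|v|_1$ and $|v|_2$ are the usual norms. For a matrix, $\|M\|$ is the largest absolute row or column sum. This norm is submultiplicative and bounds the operator norms for all three vector norms. Scalar functions act on vectors coordinatewise, and $C$ denotes an absolute constant that may change from line to line.

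Put

$$m=\|X^\top X\|,\quad G=\frac{X^\top X}{m},\quad A=I-G,\quad \beta=\frac{\sqrt m\,\alpha}{\sigma},\quad z=\frac{X^\top y}{\sigma\sqrt m}.$$

Then $z\sim\mathrm N_k(G\beta,G)$, and the likelihood is proportional to $\exp(z\cdot\beta-\beta\cdot G\beta/2)$. Suppose that, before normalization, a prior gives mass one to the null model and has density $\exp(\beta\cdot G_\gamma\beta/2)\nu_\gamma(\beta)$ on model $\gamma$, where $G_\gamma$ is the principal submatrix. Then

$$P(\gamma|y)=\frac{Z_\gamma}{Z},\qquad Z_\gamma=\int_{\mathbb R^\gamma}e^{z_\gamma\cdot\beta}\nu_\gamma(\beta)\,d\beta,\qquad Z_\varnothing=1,\qquad Z=\sum_\gamma Z_\gamma .\tag{1}$$

2.1. *The design constant.* Let $K\ge2$ be any number such that

$$\|G_\gamma^{-1}\|\le K\qquad\text{for every nonempty }\gamma .$$

The eigenvalues of $G$ then lie in $[1/K,1]$. Moreover, for every diagonal matrix $E$ with entries at least $-1/(2K)$,

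$$\|(G_\gamma+E)^{-1}\|\le 2K.\tag{2}$$

To see this, first let $E\ge0$. As one entry of $E$ runs from $0$ to $\infty$, the inverse moves along a line segment, by the Sherman–Morrison formula. Hence it is a convex combination of inverses of principal submatrices padded with zeros, and its norm is at most $K$. A Neumann series then gives (2).

EXAMPLE 1. Let $\ell$ be the smallest eigenvalue of $G$. One may always take $K=\max(2,\sqrt k/\ell)$, but often $K$ does not grow with $k$. Suppose that the regressors are the vertices of a graph, that nonadjacent regressors are orthogonal, and that balls of radius $t$ have at most $c(t+1)^q$ vertices. Applying the Cauchy–Schwarz inequality to the rows of $G_\gamma^{-1}=\sum_t(I-G_\gamma)^t$ gives

$$\|G_\gamma^{-1}\|\le\sum_{t\ge0}\sqrt{c}\,(t+1)^{q/2}(1-\ell)^t .$$

This covers banded and lattice designs with any fixed condition number. The same series gives the bound $1/(1-\|A\|)$ whenever $\|A\|<1$.

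2.2. *The inclusion probabilities.* Fix $0<\varepsilon\le1/10$ and set

$$L=\log\frac{kK}{\varepsilon},\qquad w=K^{c_2}\sqrt L,\qquad \lambda=K^{c_3}w\log L,$$

$$\tau=K^{-c_1}\lambda,\qquad\Lambda=40K\lambda,\qquad Q=\frac{\tau\lambda^2}{4\Lambda}.$$

The exponents $c_1,c_2,c_3$ are absolute constants, chosen in this order, each sufficiently large given the preceding ones. In particular we may assume

$$1\le\tau\le\frac{\lambda}{120K},\qquad \max(25K^3\tau^2,\,2L)\le Q,\qquad 80K\sqrt L\le\lambda.\tag{3}$$

We use an analytic version of firm thresholding [Gao and Bruce (1997)]. Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int_0^1S=1/2$. Let $\eta_0$ be the odd function with

$$\eta_0'(x)=(1+\mu)S(|x|/\lambda-3)-\mu S(|x|/\lambda-3-32K),\qquad \mu=\frac{7/2-2\tau/\lambda}{32K}.$$

With $\xi$ having density proportional to $e^{-\cosh u}$, define

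$$\eta(x)=\mathrm E\,\eta_0(x+w\xi),\qquad \varphi(x)=\tau\Big(\sqrt{x^2+\Lambda^2}-\sqrt{\lambda^2+\Lambda^2}\Big).$$

The function $\varphi$ is even and convex, and direct calculation gives

$$\varphi\le-Q\ \text{ if }|x|\le\lambda/2,\qquad\varphi\ge4Q\ \text{ if }|x|\ge2\lambda,\qquad\varphi''\ge\frac{\tau}{3\Lambda}\ \text{ if }|x|\le\Lambda.\tag{4}$$

LEMMA 1. (i) *On the real line, $0<\eta'\le1+1/(8K)$, $|x-\eta(x)|\le4\lambda$ and $|\eta''|\le C\sqrt{\eta'}/\lambda$.*

(ii) *If $|x|\le2\lambda$, then $|\eta(x)|\le e^{-5L}/\lambda$.*

(iii) *If $x\ge\Lambda$, then $\eta'(x)\ge0.9$ and $1.9\tau\le x-\eta(x)\le3\tau$.*

(iv) *On the strip $|\operatorname{Im}x|<w$, both $\eta$ and $\varphi$ are holomorphic, with $|\eta'|\le C$, $|\eta''|\le C/\lambda$, $|\varphi'|\le\tau$ and $|\varphi''|\le1$.*

PROOF. We have $0\le\eta_0'\le1+1/(8K)$, $|x-\eta_0(x)|\le4\lambda$, $|\eta_0''|\le C/\lambda$ and $|\eta_0'''|\le C/\lambda^2$. Convolution preserves these bounds. Since a nonnegative function satisfies $f'^2\le2f\sup|f''|$, part (i) follows.

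Next, $\eta_0=0$ on $[-3\lambda,3\lambda]$, and $\eta_0(x)=x-2\tau$ for $x\ge34K\lambda$. So in (ii) and (iii), the differences $\eta-\eta_0$ and $\eta'-\eta_0'$ arise only from the event $w|\xi|>\lambda$. They are at most

$$C\,\mathrm E[w|\xi|;\ w|\xi|>\lambda]\le\frac{Cw^2}{\lambda}\exp(-e^{\lambda/w}/4).$$

As $e^{\lambda/w}=L^{K^{c_3}}$ and $w^2\le e^{(2c_2+1)L}$, this is at most $e^{-5L}/\lambda$ for large $c_3$.

Finally, $|e^{-\cosh u}|\le e^{-(\cosh\operatorname{Re}u)/2}$ for $|\operatorname{Im}u|<1$, which gives (iv) for $\eta$. The bounds for $\varphi$ follow from $w\le\Lambda/2$. □

The procedure consists of solving

$$x=z+A\eta(x)\tag{5}$$

and reporting

$$p_j=\frac{e^{\varphi(x_j)}}{1+e^{\varphi(x_j)}},\qquad P^*(\gamma|y)=\prod_{j\in\gamma}p_j\prod_{j\notin\gamma}(1-p_j).\tag{6}$$

The right side of (5) is a contraction in $|\cdot|_2$ with ratio at most $1-1/(2K)$. Thus $O(K\log\{kK\tau(1+|z|_2)/\varepsilon\})$ iterations determine $P^*$ to within $\varepsilon$ in total variation. Each iteration takes one matrix–vector product and $k$ evaluations of $\eta$.

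2.3. *A criterion for each model.* Let $V(\theta)=\int_0^\theta(\eta^{-1}(u)-u)\,du$, so that $|V'|\le4\lambda$ and $V''\ge-1/(8K)$. The penalized log-likelihood

$$\Psi(\theta)=z\cdot\theta-\tfrac12\theta\cdot G\theta-\sum_jV(\theta_j)$$

is strongly concave with modulus $1/(2K)$. Keeping the concavity of a penalty below the smallest eigenvalue in this way is the device of Zhang (2010).

Let $\Phi_\gamma$ be the maximum of $\Psi$ over $\mathbb R^\gamma$. It is attained at $\eta(x^\gamma)$, where $x^\gamma=z_\gamma+A_\gamma\eta(x^\gamma)$. For the full model we write $\Phi$, $x$ and $\theta=\eta(x)$. Our criterion is

$$F_\gamma(z_\gamma)=\Phi_\gamma+\sum_{j\in\gamma}\varphi(x^\gamma_j),\qquad F_\varnothing=0.\tag{7}$$

The inclusion of regressor $j$ is in doubt only when $|x_j|$ is near $\lambda$. There $\theta_j$ is almost zero, so dropping $j$ hardly changes the other terms of (7). The difficulty is to show that such a criterion is Bayesian.

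**3. Priors with prescribed marginal likelihoods.** By (1), we must represent $e^{F}$ approximately as the Laplace transform of a positive function. We invert the transform along a truncated contour through the saddlepoint, in the manner of Daniels (1954). The dimension may be far too large for a normal approximation to this integral, and the following lemma takes its place. It is proved in the Appendix.

LEMMA 2. *There are absolute constants $\kappa\in(0,1/10]$ and $r_0$ with the following property. Let $d\ge1$, $r\ge r_0$ and $\mathbb D=\{\zeta\in\mathbb C^d:|\zeta|\le10r\}$. Let $R$ and $f$ be holomorphic near $\mathbb D$, with $|\nabla R|\le\kappa r$ on $\mathbb D$, and put*

$$\mathcal I(f)=\int_{[-r,r]^d}f(it)\exp\{-|t|_2^2/2+R(it)\}\,dt .$$

(i) *We have $\mathcal I(1)\ne0$ and $|\mathcal I(f)|\le|\mathcal I(1)|\max_{\mathbb D}|f|$. If $R$ is real at real points, then $\mathcal I(1)>0$.*

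(ii) *The integral of the same integrand over a face $t_j=\pm r$ has modulus at most $e^{-r^2/4}|\mathcal I(1)|\max_{\mathbb D}|f|$.*

THEOREM 1. *Let $N\ge2$ and $0<\varepsilon\le1/2$. Suppose that $F:\mathbb R^d\to\mathbb R$ satisfies the following conditions.*

(a) *It extends holomorphically to the tube $|\operatorname{Im}z|<\omega$, and $\|\nabla^2F\|\le N$ there.*

(b) *For real $z$ there is a real, continuously differentiable matrix $B=B(z)$ with $B^\top\nabla^2F(z)B=I$, $\|B\|\le N$, $\|B^{-1}\|\le N$ and $\|\partial_vB\|\le N|v|$ for all $v$.*

*If $\omega\ge CN^{14}\sqrt{\log(dN/\varepsilon)}$, with $C$ a large enough absolute constant, then there is a positive continuous function $\nu$ such that*

$$\Big|\log\int e^{z\cdot\beta}\nu(\beta)\,d\beta-F(z)\Big|\le\varepsilon\qquad\text{for every }z\in\mathbb R^d .$$

PROOF. Put

$$g=\sqrt{\log(dN/\varepsilon)},\qquad a=C_1N^3g,\qquad r=2N^2a/\kappa,\qquad\delta=e^{-3g^2}\le\varepsilon/16,$$

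where $C_1$ is a large absolute constant. For real $z$ let

$$R_z(\zeta)=F(z+B\zeta)-F(z)-\nabla F(z)\cdot B\zeta-\zeta\cdot\zeta/2 .$$

The Schwarz lemma gives $\|\nabla^2F(z+h)-\nabla^2F(z)\|\le2N|h|/\omega$. Hence on $\mathbb D$,

$$|\nabla R_z|\le100N^4r^2/\omega\le g.\tag{8}$$

Define

$$\nu_z(\beta)=\frac{|\det B|}{(2\pi)^d}\int_{[-r,r]^d}\exp\{F(z+iBt)-(z+iBt)\cdot\beta\}\,dt.\tag{9}$$

With $b=B^\top(\beta-\nabla F(z))$, this equals $|\det B|\,e^{F(z)-z\cdot\beta}f_d(b)$, where

$$f_d(b)=(2\pi)^{-d}\int_{[-r,r]^d}\exp\{-|t|_2^2/2+R_z(it)-it\cdot b\}\,dt .$$

If $|b|\le N^2a$, Lemma 2 applies to $R_z(\zeta)-\zeta\cdot b$, and so $\nu_z(\beta)>0$.

Since $(\nabla^2F)^{-1}=BB^\top$ has norm at most $N^2$, the function $F$ is strongly convex, and $\nabla F$ has a smooth inverse $\hat z$. We take

$$\nu(\beta)=\nu_{\hat z(\beta)}(\beta)>0 .$$

Now fix $z$, and let $\mathcal B$ be the set of $\beta$ for which $|b|\le a$.

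*Step 1: moving the contour.* Let $\Theta$ be the exponent in (9). The derivative of $|\det B|e^\Theta$ with respect to $z$ in direction $v$ is

$$|\det B|\operatorname{div}_t(Ue^\Theta),\qquad U=B^{-1}(-iv+(\partial_vB)t).$$

As a function of $\zeta=it$, the field $U$ satisfies $|U|\le11N^2r|v|$ on $\mathbb D$. By the divergence theorem and Lemma 2(ii), whenever $|b|\le N^2a$,

$$|\partial_v\log\nu_z(\beta)|\le22dN^2re^{-r^2/4}|v|\le\frac{\delta|v|}{N^3a}.\tag{10}$$

For $\beta\in\mathcal B$ we have $|\beta-\nabla F(z)|\le Na$. Move $z$ to $\hat z(\beta)$ in unit time, so that $\nabla F$ moves linearly. Along this path $|b|\le N^2a$, and the speed is at most $N^3a$. Therefore

$$|\log\nu(\beta)-\log\nu_z(\beta)|\le\delta\qquad\text{for }\beta\in\mathcal B.\tag{11}$$

*Step 2: the mass of $\mathcal B$.* For $0\le j\le d$, define $f_j(b_1,\dots,b_j)$ as the $j$-dimensional version of $f_d$, with the last $d-j$ arguments of $R_z$ set to zero. Thus $f_0=1$, and every $f_j$ is positive when $|b|\le a$.

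In $f_j$, integrate out $t_1,\dots,t_{j-1}$, keeping $\zeta=it_j$ as a complex parameter. By Lemma 2(i) the result does not vanish, so it can be written as $f_{j-1}e^{W(\zeta)}$ with $W(0)=0$. The same lemma and (8) give $|W'|\le g$. Hence

$$\frac1{f_{j-1}}\int_{-a}^af_j\,db_j=\frac1{2\pi i}\int_{-ir}^{ir}e^{\zeta^2/2+W(\zeta)}\,\frac{e^{a\zeta}-e^{-a\zeta}}{\zeta}\,d\zeta .$$

Deform the path onto the right half of the boundary of the rectangle $|\operatorname{Re}\zeta|\le a$, $|\operatorname{Im}\zeta|\le r$. Then move the term containing $e^{a\zeta}$ onto the left half, which produces the residue $1$. On these paths $|W|\le2gr\le a^2/4$, and each remaining integrand has modulus at most $e^{-a^2/4}$. So the display differs from $1$ by at most $2re^{-a^2/4}$.

Applying this for $j=d,\dots,1$ and using (11), we obtain

$$\Big|\log\int_{\mathcal B}e^{z\cdot\beta}\nu(\beta)\,d\beta-F(z)\Big|\le2\delta.\tag{12}$$

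*Step 3: the mass outside $\mathcal B$.* Write $\langle f\rangle=\mathcal I(f)/\mathcal I(1)$, with $R=R_{\hat z(\beta)}$. Integration in $t_j$ and Lemma 2(ii) give $|\langle\zeta_j+\partial_jR\rangle|\le2e^{-r^2/4}$. Hence $|\langle\zeta\rangle|\le g+1$.

Differentiating the logarithm of (9) in $\beta$, with the contour held at $\hat z(\beta)$, gives $-\hat z(\beta)-B\langle\zeta\rangle$. By (10), the motion of the contour adds at most $1$ to each coordinate. Thus

$$|\nabla\log\nu(\beta)+\hat z(\beta)|\le3Ng.\tag{13}$$

Since $\nabla\hat z\ge I/N$, the function $e^{z\cdot\beta}\nu(\beta)$ has Gaussian tails. Normalize it to a probability density, and let $u=\hat z_j(\beta)-z_j$. As $0<\partial u/\partial\beta_j\le N^2$, integration by parts in $\beta_j$ and (13) give

$$\mathrm E\,ue^{su}\le(sN^2+3Ng)\,\mathrm E\,e^{su},\qquad s\ge0 .$$

The same holds for $-u$. Hence $\log \mathrm Ee^{\pm su}\le3Ngs+N^2s^2/2$, and $P(|u|>6Ng)\le2e^{-9g^2/2}$.

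If $|\hat z(\beta)-z|\le6Ng$, then $|b|\le6N^3g\le a$. So $\mathcal B$ has probability at least $1-2de^{-9g^2/2}\ge1-\delta$. Together with (12), this bounds the total error by $4\delta\le\varepsilon$. □

**4. Consistency of the procedure.** The argument has three parts.

1. Apply Theorem 1 to each criterion (7) to obtain a proper prior.
2. Show that its posterior is close to (6) for every response.
3. Locate the solution of (5) when sampling from the true model.

4.1. *Construction of the prior.*

THEOREM 2. *For every nonempty $\gamma$ there is a positive continuous $\nu_\gamma$ such that $|\log Z_\gamma-F_\gamma|\le\varepsilon/10$ for all $z$. The corresponding prior in (1) is proper.*

PROOF. Fix $\gamma$ and drop it from the notation. Let $D=\operatorname{diag}\eta'(x)$ and $J=\partial x/\partial z=(I-AD)^{-1}$. Then $DJ=(G+D^{-1}-I)^{-1}$ and $J=I+ADJ$. By (2),

$$\|J\|\le5K.\tag{14}$$

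We have $\nabla F=\eta(x)+v$, where $v=J^\top\varphi'(x)$ satisfies $|v|\le5K\tau$. Differentiating $(I-DA)v=\varphi'(x)$ gives

$$\nabla^2F=J^\top MJ,\qquad M=DGD+D-D^2+\operatorname{diag}\{\varphi''(x_j)+\eta''(x_j)(Av)_j\}.\tag{15}$$

*Condition* (a). Let $z$ be real, and let $\tilde z$ be complex with $|\tilde z-z|<w/(20K)$. On the polydisc $|\tilde x-x|\le w/2$, consider the map

$$\tilde x\mapsto\tilde x-J(\tilde x-A\eta(\tilde x)-\tilde z).$$

Its derivative is $JA(\tilde D-D)$, where $\tilde D=\operatorname{diag}\eta'(\tilde x)$, and has norm at most $CKw/\lambda\le1/2$. The map moves the center by at most $w/4$. Its fixed point therefore extends $x$ holomorphically, and the extension of $J$ has norm at most $10K$.

Now $\Phi=\sum_j\psi(x_j)-\eta(x)\cdot A\eta(x)/2$, where $\psi(x)=\int_0^x\eta$. So $F$ extends to the tube of width $\omega=w/(20K)$. By Lemma 1(iv), $\|M\|\le C$ and $\|\nabla^2F\|\le CK^2$ on this tube.

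*Condition* (b). Write $M=D\bar GD+\Delta$, with $\bar G=G-I/(4K)$ and $\Delta$ diagonal. Lemma 1(i) gives

$$D_j-D_j^2+\frac{D_j^2}{4K}\ge\frac{D_j}{8K},\qquad|\eta''(x_j)(Av)_j|\le\frac{CK\tau\sqrt{D_j}}{\lambda}\le\frac{D_j}{16K}+\frac{CK^3\tau^2}{\lambda^2}.$$

For large $c_1$, the last term is at most

$$c=\frac{\tau}{6\Lambda}=\frac{K^{-c_1-1}}{240}.$$

Also $D_j/(16K)+\varphi''(x_j)\ge2c$, by (4) if $|x_j|\le\Lambda$ and by Lemma 1(iii) otherwise. Hence $\Delta\ge cI$.

For $t\ge0$ put $\Delta_t=\Delta+tI$. The Woodbury formula reads

$$(M+tI)^{-1}=\Delta_t^{-1}-\Delta_t^{-1}D\{\bar G-\bar G(\bar G+\Delta_tD^{-2})^{-1}\bar G\}D\Delta_t^{-1}.$$

By (2), its norm is at most $CK/\{c(c+t)\}$. Take

$$B=J^{-1}M^{-1/2},\qquad M^{-1/2}=\frac1\pi\int_0^\infty(M+tI)^{-1}t^{-1/2}\,dt .$$

Then $B^\top\nabla^2F\,B=I$. The integral, together with $M^{1/2}=MM^{-1/2}$, bounds $\|B\|$ and $\|B^{-1}\|$ by a power of $K$. The matrices $J^{-1}$ and $M$ are bounded on the tube, so Cauchy's estimate bounds their derivatives. Differentiation under the integral then bounds $\|\partial_vB\|/|v|$ by a power of $K$.

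Thus (a) and (b) hold with $N$ a power of $K$ whose exponent depends only on $c_1$. For large $c_2$, Theorem 1 applies with tolerance $\varepsilon/10$.

*Propriety.* Let $h(x)=\varphi(x)-V(\eta(x))$. This function is even, $h(0)<0$, and $h'=\varphi'-\eta'(x)(x-\eta(x))$. By Lemma 1, $|h'|\le9\lambda$ everywhere and $h'\le-\tau/2$ for $x\ge\Lambda$. So $h(x)\le\Lambda^2-\tau|x|/2$. Since $|z|_1\le5|x|_1$,

$$F(z)-\tfrac12z\cdot G^{-1}z\le\sum_jh(x_j)\le k\Lambda^2-\tau|z|_1/10.\tag{16}$$

Therefore $Z_\gamma(z)\exp(-z\cdot G^{-1}z/2)$ is integrable in $z$. By Tonelli's theorem its integral is a positive multiple of $\int\exp(\beta\cdot G\beta/2)\nu_\gamma(\beta)\,d\beta$, which is the prior mass of the model. □

From now on, $P(\cdot|y)$ is the exact posterior for this prior.

4.2. *Factorization of the posterior.* Put

$$Z^*=e^\Phi\prod_{j=1}^k(1+e^{\varphi(x_j)}).$$

THEOREM 3. *For every full-rank design and every $y\in\mathbb R^n$,*

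$$\sum_\gamma\Big|\frac{Z_\gamma}{Z^*}-P^*(\gamma|y)\Big|\le\frac\varepsilon4.\tag{17}$$

*Consequently $|\log Z-\log Z^*|\le\varepsilon$, and the posterior on the models is within $\varepsilon$ of $P^*(\cdot|y)$ in total variation.*

PROOF. We have $e^{F_\gamma}/Z^*=P^*(\gamma|y)e^{\rho_\gamma}$, where

$$\rho_\gamma=\Phi_\gamma-\Phi+\sum_{j\in\gamma}\{\varphi(x_j^\gamma)-\varphi(x_j)\}.$$

Let $u$ be the vector that equals $\theta$ outside $\gamma$ and zero on $\gamma$. The restriction $x_\gamma$ solves the equation for $x^\gamma$ with $z_\gamma$ replaced by $z_\gamma-(Gu)_\gamma$. By (14),

$$|x^\gamma-x_\gamma|_1\le5K|u|_1.\tag{18}$$

Strong concavity gives $\Phi_\gamma-\Phi\le-|u|_2^2/(4K)$. In the other direction, $z-G\theta=x-\theta$ and $V(t)\ge-t^2/2$ give

$$\Phi_\gamma-\Phi\ge\Psi(\theta-u)-\Psi(\theta)\ge-x\cdot u .$$

Since $|\varphi'|\le\tau$, it follows that

$$-\sum_{j\notin\gamma}(|x_j|+5K\tau)|\theta_j|\le\rho_\gamma\le\sum_{j\notin\gamma}\Big(5K\tau|\theta_j|-\frac{\theta_j^2}{4K}\Big).\tag{19}$$

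Let $\Gamma=\{j:|x_j|>2\lambda\}$ and $\delta=e^{-3L}\le\varepsilon/800$. By Lemma 1(ii), the indices outside $\Gamma$ contribute at most $\delta$ in total to either bound in (19). Every other term on the right is at most $25K^3\tau^2\le Q$. Hence $|\rho_\gamma|\le\delta$ if $\gamma\supset\Gamma$, and in general $\rho_\gamma\le\delta+Q\,\#(\Gamma\setminus\gamma)$.

For $j\in\Gamma$, (4) gives $1-p_j\le e^{-4Q}$. Therefore

$$\sum_{\gamma\not\supset\Gamma}P^*(\gamma|y)e^{Q\#(\Gamma\setminus\gamma)}\le(1+e^{-3Q})^k-1\le\delta .$$

By Theorem 2, the left side of (17) is at most

$$(e^{\varepsilon/10+\delta}-1)+(e^{\varepsilon/10+\delta}+1)\delta\le\varepsilon/4 .$$

This also gives $|Z/Z^*-1|\le\varepsilon/4$, and the remaining assertions follow. □

Model averaging is explicit as well.

COROLLARY 1. *Let $\chi=\log(1+e^\varphi)$. For every $y$,*

$$|\mathrm E(\beta|y)-\theta-J^\top\chi'(x)|\le2\lambda\sqrt\varepsilon .$$

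PROOF. The posterior mean is $\nabla\log Z$, and $\theta+J^\top\chi'(x)=\nabla\log Z^*$. Formula (15), with $\chi$ in place of $\varphi$, gives $\|\nabla^2\log Z^*\|\le CK^2\tau^2\le\lambda^2$. As $\log Z$ is convex, comparison of difference quotients with steps $\pm t$ bounds the error by $\lambda^2t/2+2\varepsilon/t$. Take $t=2\sqrt\varepsilon/\lambda$. □

4.3. *Consistency and contraction.* Suppose now that we sample from a coefficient vector $\alpha^0$ whose support $\gamma_0$ has $s$ elements.

THEOREM 4. *For any full-rank design, the following statements hold with sampling probability at least $1-\varepsilon$.*

(i) *If $|\alpha^0_j|\ge\sigma\Lambda/\sqrt m$ for all $j\in\gamma_0$, then $P(\gamma_0|y)\ge1-2\varepsilon$.*

(ii) *Whatever the size of the coefficients, with posterior probability at least $1-3\varepsilon$,*

$$\#\gamma\le161Ks,\qquad|\alpha-\alpha^0|\le\frac{2\sigma\Lambda}{\sqrt m},\qquad|\alpha-\alpha^0|_2^2\le\frac{644Ks\sigma^2\Lambda^2}{m}.$$

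PROOF. Let $\beta^0=\sqrt m\,\alpha^0/\sigma$. With probability at least $1-\varepsilon$ we have $|z-G\beta^0|\le2\sqrt L$. For later use we assume only that $|z-G\beta^0|\le4\sqrt L$.

The vector $\beta^0$ solves (5) with $z$ replaced by $\beta^0-A\eta(\beta^0)$. Hence

$$x-\beta^0=\bar J(z-G\beta^0)-u,\qquad u=\bar JA(\beta^0-\eta(\beta^0)),\tag{20}$$

where $\bar J$ is an average of matrices $J$, so that $\|\bar J\|\le5K$. By (3), the first term has maximum norm at most $\lambda/4$.

Part (i). Lemma 1(iii) gives $|u|\le30K\tau\le\lambda/4$. Thus $|x_j|\le\lambda/2$ outside $\gamma_0$, and $|x_j|\ge2\lambda$ on $\gamma_0$. By (4), $P^*(\gamma_0|y)\ge1-ke^{-Q}\ge1-\varepsilon$. Now apply Theorem 3.

Part (ii). Lemma 1(i) gives $|u|\le\Lambda$ and $|u|_1\le s\Lambda$. So the set $\Gamma^+=\gamma_0\cup\{j:|x_j|>\lambda/2\}$ has at most $s+160Ks\le161Ks$ elements. As in part (i), $\Gamma\subset\gamma\subset\Gamma^+$ with posterior probability at least $1-2\varepsilon$.

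Fix such a $\gamma$ and let $j\in\gamma$. By Theorem 2,

$$\mathrm E[e^{t(\beta_j-\partial_jF_\gamma)}\,|\,\gamma,y]\le e^{\varepsilon/5+Nt^2/2},\qquad t\in\mathbb R .$$

Hence $|\beta_j-\partial_jF_\gamma|\le\lambda$ for all $j\in\gamma$, except with probability $4ke^{-\lambda^2/(2N)}$, which is at most $\varepsilon$ for large $c_2$. The formula for $\nabla F_\gamma$, Lemma 1 and (18) give $|\partial_jF_\gamma-x_j|\le6\lambda$.

For $j\notin\gamma$ we have $\beta_j=0$ and $|x_j|\le2\lambda$. So $|\beta-x|\le7\lambda$, and (20) gives $|\beta-\beta^0|\le2\Lambda$. Finally, $\beta-\beta^0$ is supported on $\Gamma^+$. □

COROLLARY 2. (i) *Let $k$ be fixed, let $X^\top X/n$ have a positive definite limit, and take $\varepsilon=1/n$. Then $P(\gamma_0|y)\to1$ in probability for every $\alpha^0$.*

(ii) *Let $k\to\infty$ with $K$ and $n/m$ bounded, and take $\varepsilon=1/k$. Then the posterior contracts, in squared Euclidean distance, at the rate*

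$$\frac{\sigma^2s\log k\,(\log\log k)^2}{n}.$$

*Moreover, $P(\gamma_0|y)\to1$ in probability, uniformly over all $\alpha^0$ whose nonzero entries exceed in modulus a sufficiently large multiple of $\sigma\sqrt{(\log k)/n}\,\log\log k$.*

Part (ii) places no restriction on $s$ and allows $k=n$. Even for orthogonal designs, no selector is uniformly consistent at a signal size of smaller order than $\sigma\sqrt{(\log k)/n}$ [see Butucea, Ndaoud, Stepanova and Tsybakov (2018)].

4.4. *Extension to an unknown variance.* Give $\sigma$ the reference prior $d\sigma/\sigma$, and give $\beta=\sqrt m\,\alpha/\sigma$ the prior of Theorem 2. The quantities $z$, $Z^*$ and $P^*$ now depend on $\sigma$.

THEOREM 5. (i) *For every $y$ outside the column space of $X$, the posterior of $(\sigma,\gamma)$ is within $\varepsilon$ in total variation of the law proportional to*

$$\sigma^{-n-1}\exp\{-|y|_2^2/(2\sigma^2)\}\,Z^*\,P^*(\gamma|y,\sigma).$$

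(ii) *Let $(\alpha^0,\sigma_0)$ be the true parameter, and put $\beta^0=\sqrt m\,\alpha^0/\sigma_0$. Suppose that $\varepsilon\to0$, that $k\Lambda^2+\Lambda|\beta^0|_1=o(n)$, and that $|\beta^0_j|\ge2\Lambda$ on $\gamma_0$. Then $P(\gamma_0|y)\to1$ in probability.*

PROOF. The posterior is proper by (16), and part (i) follows by integrating (17) over $\sigma$.

For part (ii), bound $Z$ above by (16). Bound it below by the term of the full model, using $\Phi\ge\Psi(G^{-1}z)$. This gives

$$|\log Z-\tfrac12z\cdot G^{-1}z|\le C(k\Lambda^2+\Lambda|G^{-1}z|_1).$$

At $\sigma=\sigma_0$ we have $|G^{-1}z|_1\le|\beta^0|_1+O_P(k\sqrt K)$. Also the residual sum of squares is $n\sigma_0^2(1+o_P(1))$. So $t=\sigma_0/\sigma$ has posterior density proportional to

$$t^{n-1}\exp\{-nt^2/2+(1+t^2)o_P(n)\},$$

with the error uniform in $t$. The posterior probability of $1/2\le t\le2$ therefore tends to one.

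With sampling probability at least $1-\varepsilon$, we have $|z-tG\beta^0|\le4\sqrt L$ for all these $t$. The proof of Theorem 4(i) then applies to $t\beta^0$. □

Thus an unknown variance costs one numerical integration. The conditions of part (ii) hold at every fixed parameter in the setting of Corollary 2(i).

**5. Discussion.** For full-rank normal regression, a consistent Bayesian procedure does not have to explore the model space. Like the intrinsic prior, our prior depends on the design, and it uses this freedom to cancel the posterior dependence between regressors whose inclusion is in doubt. We close with some remarks on scope.

1. The tolerance $\varepsilon$ cannot be zero. Suppose that $\sigma$ is known, that every model has positive prior probability, and that the posterior is exactly a product for every $y$. The odds of including regressor 1 then equal $Z_{\{1\}}/Z_\varnothing$, which depends only on $z_1$. If $G_{12}\ne0$, the vectors $\beta=(0,b,0,\dots)$ and $\beta=(bG_{12}/G_{11},0,0,\dots)$ give $z_1$ the same law. The procedure cannot be reliable at both, however large $b$ is.

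2. Gribonval (2011) showed that posterior means under Gaussian noise are penalized least squares estimators. Theorem 1 is an approximate converse for analytic criteria, and the dimension enters its assumptions only through $\sqrt{\log d}$. As a statement about Laplace transforms, it is not tied to the normal model.

3. The construction applies to every full-rank design, but we have proved near-optimal rates only for bounded $K$. For dense Gram matrices, $K$ may grow like a power of $k$. We do not treat $k>n$, and we do not know whether the factor $\log\log k$ is necessary.

4. We compute the posterior on models and the posterior mean. We give no algorithm for evaluating the prior density or for sampling the coefficients. The exponents $c_1,c_2,c_3$ supplied by the proof are too large for practical use.

### APPENDIX: PROOF OF LEMMA 2

The proof replaces each complex conditional weight by a probability density on a circle. Positive representations of complex weights have been studied in physics [Weingarten (2002) and Seiler and Wosiek (2017)], and Liu, Wang, Yin and Yu (2025) use Markov chains to prove that partition functions do not vanish.

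*One coordinate.* Let $d=1$ and $H(\zeta)=\zeta^2/2+R(\zeta)$. Cauchy's estimate gives $|R''|\le\kappa$ for $|\zeta|\le2r$. So $-R'$ has a fixed point $\zeta_0$ with $|\zeta_0|\le\kappa r$, and for $|\zeta|\le2r$,

$$H(\zeta)-H(\zeta_0)=\tfrac12(\zeta-\zeta_0)^2(1+\vartheta(\zeta)),\qquad|\vartheta|\le\kappa .$$

Deform the path of integration to the polygon through $-ir$, $\zeta_0-ir$, $\zeta_0+ir$ and $ir$. Take $\kappa$ small and $r_0$ large. On the two short sides, $|e^{H-H(\zeta_0)}|\le e^{-r^2/3}$. On the long side, the integrals in $t$ of $e^{H-H(\zeta_0)}$ and of its modulus are both within $0.1$ of $\sqrt{2\pi}$. Hence $|\mathcal I(1)|\ge2|e^{H(\zeta_0)}|$, while the integral of $|e^H|$ along the polygon is at most $3|e^{H(\zeta_0)}|$.

Since $|H(\zeta_0)-R(\pm ir)|\le r^2/4$, we obtain

$$|\mathcal I(1)|\ge e^{-r^2/4}|e^{R(\pm ir)}|.\tag{21}$$

Also the moments $\mu_l=\mathcal I(\zeta^l)/\mathcal I(1)$ satisfy $|\mu_l|\le\frac32(2r)^l$. On the circle $|u|=10r$, the function

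$$q(u)=1+2\operatorname{Re}\sum_{l\ge1}\mu_lu^{-l}$$

is therefore at least $1-3\sum_{l\ge1}5^{-l}=1/4$. It is a probability density with respect to the uniform law, and its moments are the $\mu_l$. Thus $\mathcal I(f)/\mathcal I(1)$ is the mean of $f$ under $q$, for every $f$ holomorphic near the closed disc.

*Several coordinates.* Let $T_jf$ be this one-dimensional ratio in coordinate $j$, with the other coordinates held fixed. Its denominator does not vanish on $\mathbb D$, so $T_jf$ is holomorphic near $\mathbb D$. By Fubini's theorem, $\mathcal I(T_jf)=\mathcal I(f)$.

On the torus $|\zeta_1|=\dots=|\zeta_d|=10r$, the operator $T_j$ acts as a Markov kernel that redraws coordinate $j$ from a density bounded below by $1/4$. Hence $T=T_1\cdots T_d$ has a transition density bounded below by $4^{-d}$. By Doeblin's theorem, $T^lf$ converges uniformly on the torus to a constant $c(f)$ with $|c(f)|\le\max_{\mathbb D}|f|$. By the maximum principle the convergence is uniform on $\mathbb D$, and so

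$$\mathcal I(f)=c(f)\,\mathcal I(1).$$

Taking $f=e^{-R}$ shows that $\mathcal I(1)\ne0$, and the bound in (i) follows. If $R$ is real at real points, the symmetry $t\mapsto-t$ shows that $\mathcal I(1)$ is real. It is positive by continuity, since it does not vanish when $R$ is replaced by $sR$ for $0\le s\le1$.

For part (ii), integrate the weight over all coordinates except $j$. By part (i) in dimension $d-1$, the result has the form $e^{-t_j^2/2+W(it_j)}$, with $W$ holomorphic and $|W'|\le\kappa r$ on the disc. By the same part, the integral over the face has modulus at most $e^{-r^2/2}|e^{W(\pm ir)}|\max_{\mathbb D}|f|$. Applying (21) to $W$ completes the proof. □

### REFERENCES

BUTUCEA, C., NDAOUD, M., STEPANOVA, N. A. and TSYBAKOV, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**.

CASELLA, G., GIRÓN, F. J., MARTÍNEZ, M. L. and MORENO, E. (2009). Consistency of Bayesian procedures for variable selection. *Ann. Statist.* **37**.

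CASTILLO, I., SCHMIDT-HIEBER, J. and VAN DER VAART, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43**.

CLYDE, M., DESIMONE, H. and PARMIGIANI, G. (1996). Prediction via orthogonalized model mixing. *J. Amer. Statist. Assoc.* **91**.

DANIELS, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25**.

GAO, H.-Y. and BRUCE, A. G. (1997). WaveShrink with firm shrinkage. *Statist. Sinica* **7**.

GRIBONVAL, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59**.

JOHNSON, V. E. and ROSSELL, D. (2012). Bayesian model selection in high-dimensional settings. *J. Amer. Statist. Assoc.* **107**.

KUMAR, S., SARKAR, P., TIAN, K. and ZHU, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

KUMAR, S., SARKAR, P., TIAN, K. and ZHU, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

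LIU, J., WANG, C., YIN, Y. and YU, Y. (2025). Phase transitions via complex extensions of Markov chains. In *Proc. ACM Symposium on Theory of Computing*.

MONTANARI, A. and WU, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

MORENO, E., GIRÓN, F. J. and CASELLA, G. (2015). Posterior model consistency in variable selection as the model dimension grows. *Statist. Sci.* **30**.

MUKHERJEE, S. and SEN, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* **23**.

NATARAJAN, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24**.

PAPASPILIOPOULOS, O. and ROSSELL, D. (2017). Bayesian block-diagonal variable selection and model averaging. *Biometrika* **104**.

RAY, K. and SZABÓ, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* **117**.

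SEILER, E. and WOSIEK, J. (2017). Positive representations of a class of complex measures. *J. Phys. A* **50**.

WEINGARTEN, D. (2002). Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals. *Phys. Rev. Lett.* **89**.

YANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44**.

ZHANG, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**.
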